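\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{How Many Faithful Must Comply? A Sharp Threshold for\\
The Traitors with Random Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, the Faithful try to vote out a hidden minority who
murder one of them each night. Protocols such as Vote-Left guard against
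collusion, on the assumption that every Faithful follows them. We study the
game with \(n\) players in which each Faithful privately adopts a protocol with
probability \(\alpha\) and otherwise votes uniformly at random. The Faithful
communicate only through their votes, and each side plays as a team. Vote-Left
then needs a majority. For fixed \(\alpha > 1/2\) it defeats \(o(\sqrt n)\)
Traitors with high probability, but for fixed \(\alpha < 1/2\) it loses to
\(O(\log n/\log\log n)\) of them, because it shows them whom to murder. We
introduce the \emph{Sleeper protocol}, under which the adopters hide among the
random voters and emerge in small squads to banish players who vote with the
plurality too often. As \(n \to \infty\) and \(\alpha \to 0\), at any rate, the
game has a sharp threshold at
\[
m^* = \max\bigl\{L, \sqrt{\alpha n L}\bigr\}, \qquad
L = \frac{\log R}{\log\log R}, \qquad R = \min\{n, 1/\alpha\}.
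\]
For every fixed \(\eps > 0\), with high probability, the Sleeper protocol
defeats \((1-\eps)m^*\) Traitors however they play, and \((1+\eps)m^*\)
Traitors can defeat any protocol. It follows that any fixed positive fraction
of adopters balances the game at order \(\sqrt n\) Traitors, the same order as
under full compliance.
\end{abstract}

\section{Introduction}

Mafia, Werewolf and their televised descendant \emph{The Traitors} are contests
between numbers and information. The Traitors are few, but they know one
another and murder a Faithful every night. The Faithful are many, but their
only weapon is a daily plurality vote. The central quantitative question is how
many Traitors a group of \(n\) players can withstand.

Braverman, Etesami and Mossel \cite{braverman2008} showed that the answer is of
order \(\sqrt n\) when the majority can draw a player at random together and
then vote as a bloc. Yao \cite{yao2008} and Migda\l{} \cite{migdal2010} refined
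the analysis of this random elimination process, and Wang \cite{wang2024}
examined bloc voting by the minority in its final rounds. Knight
\cite{knight2026} observed that no joint draw is available on television, and
that individual random votes are easily exploited by colluding Traitors. He
proposed \emph{Vote-Left}, in which everyone votes for their successor in a
cyclic order, the tie-break supplies the randomness, and anyone who votes
differently is banished.

These protocols ask every Faithful to comply. Knight points out that
non-compliant votes could mask a Traitor's deviation, and leaves this case
open. There is also a second difficulty. When only some of the Faithful follow
a protocol, following it identifies them, and the Traitors can murder them
first. The compliant players do not know one another, so any signal that lets
them act together is also seen by the Traitors.

We show that they can do as well as possible, to first order in the number of
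Traitors withstood when compliance is rare, by staying hidden almost all of the
time. Informally, a compliant player should play as follows:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
  \item draw a secret number, and vote at random like everybody else;
  \item keep a list of the players who have voted for the banished player
  implausibly often;
  \item when the list is nearly long enough to control the vote, raise a public
  cut-off slightly, and vote the listed players out if your number is below it.
\end{enumerate}

\subsection*{Contributions and outline}

We suppose that each Faithful privately adopts the protocol with probability
\(\alpha\), that the others vote uniformly at random, and that each side
maximises its probability of winning (Section~\ref{sec:model}). We make three
contributions. First, as \(n \to \infty\) and \(\alpha \to 0\), the rule above
defeats any strategy of \((1-\eps)m^*\) Traitors with high probability, where
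\(m^*\) is given in~\eqref{eq:mstar} (Theorem~\ref{thm:sleeper};
Section~\ref{sec:sleeper}). Second, in the same limit, \((1+\eps)m^*\) Traitors
can defeat every protocol, however it randomises or signals through the votes
(Theorem~\ref{thm:converse}; Section~\ref{sec:takeover}). The threshold is
therefore sharp, with leading constant one. For fixed \(\alpha > 0\) we deduce
that the square-root law survives (Corollary~\ref{cor:fixed}). Third, Vote-Left
itself attains the square-root law for fixed \(\alpha > 1/2\), whereas for
fixed \(\alpha < 1/2\) it withstands at most a constant factor more Traitors
than no protocol at all (Theorem~\ref{thm:voteleft};
Section~\ref{sec:voteleft}). Table~\ref{tab:regimes} lists some special cases.

\begin{table}[htbp]
\centering
\caption{The number of Traitors at which the game changes hands under the best
protocol, as \(n \to \infty\). Here \(\ell(x) = \log x/\log\log x\). The first
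three rows are sharp thresholds, correct to a factor \(1 + o(1)\).}
\label{tab:regimes}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Compliance & Critical number of Traitors \\
\midrule
\(0 \leq \alpha n \leq \ell(n)\) & \(\ell(n)\) \\
\(\alpha n = n^\beta\), with \(0 < \beta < 1\) fixed
  & \(\sqrt{(1-\beta)\, n^\beta\, \ell(n)}\) \\
\(\alpha = 1/\log n\) & \(\sqrt{n\, \ell(\log n)/\log n}\) \\
\(\alpha \in (0, 1]\) fixed & of order \(\sqrt n\) \\
\bottomrule
\end{tabular}
\end{table}

The formula has a short heuristic explanation. Under uniform elimination, by
the time \(N\) players remain there are about \(m\sqrt{N/n}\) Traitors and
\(\alpha N\) hidden adopters. The Traitors can seize the vote once they
outnumber both the adopters and the largest pile of random votes, which has
size about \(L\) at the relevant stage. Their best moment is
\(\alpha N = L\), which requires \(m = \sqrt{\alpha n L}\). The proofs must
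show that neither side can improve on this timetable. The Traitors might steer
votes quietly, or sacrifice some of their number to draw the adopters out. The
adopters might quietly steer banishments away from one another.

Several of our tools have a history. Imitation by the Traitors, and the use of
martingales for their number, come from \cite{braverman2008}. That paper also
uses a hidden group of citizens, but one assembled by a detective with private
messages and anonymous ballots. Punishment after a statistical test is familiar
from repeated games \cite{radner1985, alon2022}. Bounding the use of private
information by the variation of a posterior belief goes back to Aumann and
Maschler \cite{aumann1995}, and a similar trade-off governs covert
communication \cite{bash2013}. The function \(\log x/\log\log x\) is the
maximum load of random allocation \cite{gonnet1981}.

\section{Model}\label{sec:model}

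We use the game \(\mathrm{TG}(n,m)\) of \cite{knight2026}. A uniformly random
set of \(m\) of the \(n\) players are Traitors, and know one another. Each day
the survivors vote simultaneously, each for another survivor, and the votes are
published. A player with the most votes, chosen uniformly in case of a tie, is
banished and their role is revealed. Each night the Traitors murder a Faithful.
The Faithful win if no Traitor remains, and the Traitors win on reaching
parity, that is, at least half of the survivors. On the morning of day
\(t = 0, 1, \dots\) there are \(n_t = n - 2t\) players, of whom \(m_t\) are
Traitors. Both numbers are public. To \emph{vote at random} is to choose
uniformly among the other survivors, independently of everything else.

\begin{assumption}[Partial compliance]\label{ass:partial}
Each Faithful is independently an \emph{adopter} with probability \(\alpha\),
and only that player knows whether they are one. Adopters follow a publicly
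known protocol, and the other Faithful vote at random every day.
\end{assumption}

A \emph{protocol} gives each player \(i\), for use as an adopter, a
distribution \(\sigma_i\) over votes after every public history. By Kuhn's
theorem \cite{kuhn1953} this includes rules that remember private random draws.
The adopters share no secret and have no means of communication besides their
votes.

\begin{assumption}[Team objective]\label{ass:team}
The Traitors act as a single player. A protocol is judged by the probability
that the Faithful win against the Traitors' best reply. We write
\(V(n, m, \alpha)\) for the supremum of this probability over all protocols.
\end{assumption}

This is the objective of \cite{braverman2008}, whereas the equilibrium results
of \cite{knight2026} concern individual payoffs. A guarantee against every
Traitor strategy holds, in particular, whatever the Traitors' own payoffs are.

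\begin{remark}[Complete rounds]
It is convenient to complete every round, with a nominal murder even if the
banishment has decided the game, and to read off the result the next morning.
This does not change the winner.
\end{remark}

\subsection{Scales}

Write \(\ell(x) = \log x/\log\log x\), and put
\begin{equation}\label{eq:mstar}
R = \min\{n, 1/\alpha\}, \qquad L = \ell(R), \qquad
m^* = \max\bigl\{L, \sqrt{\alpha n L}\bigr\},
\end{equation}
with \(R = n\) when \(\alpha = 0\). Fix \(\eps \in (0,1)\) and let
\(\delta = \eps/100\). Except where \(\alpha\) is stated to be fixed, we assume
that \(R\) is large in terms of \(\eps\), and \(o(1)\) refers to
\(R \to \infty\), uniformly in all other parameters and in the strategies.
\emph{With high probability} means with probability \(1 - o(1)\). The letter
\(C\) denotes constants that depend only on \(\eps\).

We use two estimates throughout. If \(N\) players survive, a union bound over
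sets of \(j\) voters gives
\begin{equation}\label{eq:tail}
\Pr(\text{a given player receives at least } j \text{ random votes})
\leq \binom{N-1}{j}(N-1)^{-j} \leq \frac{1}{j!}.
\end{equation}
By Stirling's formula, for fixed \(c > 0\) and \(x \to \infty\),
\begin{equation}\label{eq:stirling}
j! = x^{c + o(1)} \qquad \text{if } j = c\,\ell(x) + O(1).
\end{equation}

\subsection{Baseline winning probability}

Consider a \emph{pool} of players who leave one at a time, their roles being
revealed as they go. When the pool has \(P\) members, of whom \(M\) are
Traitors, we call the next removal \emph{blind} if, given the past, it removes
a Traitor with probability \(M/P\).

\begin{lemma}[Survival of the Traitors]\label{lemma:blind}
Suppose that a pool starts with \(M_0 \geq 1\) Traitors, and that each removal
is known beforehand either to be blind or to remove a Faithful. Let \(\Gamma\)
be the product of \(1 + 1/P\) over the blind removals so far. Then at any
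stopping time, for every integer \(r \geq 1\) and every \(x > 0\),
\[
\Pr\bigl((M + r)\,\Gamma \leq x M_0\bigr) \leq x^r.
\]
\end{lemma}

\begin{proof}
Let \(F(M) = 1/((M+1)\cdots(M+r))\). For \(M \geq 1\) we have
\(F(M-1) = (1 + r/M)F(M)\), so a blind removal multiplies the expectation of
\(F\) by at most \(1 + r/P \leq (1 + 1/P)^r\). Hence \(F(M)/\Gamma^r\) is a
supermartingale. It starts below \(M_0^{-r}\) and is at least \((xM_0)^{-r}\)
on the stated event, so Markov's inequality applies.
\end{proof}

The following bound is a form of one half of the square-root law of
\cite{braverman2008}.

\begin{proposition}[Imitation bound]\label{prop:baseline}
For all \(n\), \(m \geq 1\) and \(\alpha\), we have
\(V(n, m, \alpha) \leq \sqrt{n+1}/m\).
\end{proposition}

\begin{proof}
Let each Traitor behave as an adopter with probability \(\alpha\) and otherwise
vote at random, and let the murders be uniform among the Faithful. With all the
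survivors as the pool, every banishment is blind. Since
\(1 + 1/N \leq \sqrt{(N+1)/(N-1)}\), we have \(\Gamma \leq \sqrt{n+1}\). Now
apply Lemma~\ref{lemma:blind} with \(r = 1\) at the end of the game.
\end{proof}

\section{Detection and purges}\label{sec:sleeper}

\subsection{The protocol}

Put
\[
J = \lfloor (1-\delta)L \rfloor, \qquad y = \sqrt{\alpha L},
\]
so that \(y = o(1)\). A player scores a \emph{hit} by voting for the player who
is banished that day. \emph{Epoch} \(j\) consists of the days with
\(2^j \leq n_t < 2^{j+1}\).

\begin{definition}[Sleeper protocol]\label{def:sleeper}
Each adopter privately draws a number uniformly from \([0, \alpha]\). The
public state consists of a \emph{list}, initially empty, and a \emph{level}
\(B\), initially zero.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item A \emph{purge} begins on any morning on which none is running, the list
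  has at least \(J\) members, and \(m_t \geq J\). The level then rises by
  \(y/\sqrt{n_t}\). The purge ends after \(J\) days, or as soon as
  \(m_t < J\).
\item During a purge, the adopters whose numbers are at most \(B\) form the
  \emph{squad}. Each votes for the first other player on the list, or at random
  if there is none. The remaining adopters vote at random.
\item Every other day is \emph{ordinary}, and all adopters vote at random.
\item A player joins the list on scoring \(h_j = \lceil 2^{j/4} \rceil\) hits
  on the ordinary days of an epoch \(j\), and leaves it on leaving the game.
  Simultaneous entries are made in a fixed order.
\end{itemize}
\end{definition}

Against a fixed protocol the Traitors have a deterministic best reply, so in
this section we take their strategy to be deterministic. For the analysis, give
each non-adopting Faithful a uniform number in \((\alpha, 1]\). The numbers of
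all the Faithful are then independent and uniform on \([0,1]\). Let \(\cF_t\)
record the roles, the public history before day \(t\), and which Faithful have
numbers at most each of the levels reached before day \(t\). Play so far does
not depend on the numbers in any other way. Given \(\cF_t\), the numbers above
the last level \(B\) are therefore independent and uniform on \((B, 1]\).

\subsection{Ordinary days}

The next lemma says that the Traitors can protect themselves only by scoring
hits, that the Faithful rarely score hits, and that a group of fewer than \(J\)
Traitors has almost no influence.

\begin{lemma}[A single vote]\label{lemma:vote}
Suppose that \(N \geq R^{1 - \delta/4}\) players survive, of whom \(M < N/2\)
are Traitors. Fix the Traitors' votes, and let every Faithful vote at random.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item A Traitor is banished with probability at least \((1 - \pi)M/N\), where
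  \(\pi\) is the probability that some Traitor scores a hit.
\item Each Faithful scores a hit with probability at most \(C (\log N)/N\).
\item For any set \(G\) of fewer than \(J\) Traitors, the probability that some
  member of \(G\) scores a hit while no other Traitor does is at most
  \(N^{-\delta/5}\).
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:vote}. We measure the strength of the
Traitors by
\[
Y_t = \frac{m_t}{\sqrt{n_t + 1}}.
\]
Since \((1 - 1/N)/\sqrt{N-1} \leq 1/\sqrt{N+1}\), a uniform banishment does not
increase the expectation of \(Y_t\). More generally, part~(a) shows that on an
ordinary day
\begin{equation}\label{eq:Ydrift}
\E[Y_{t+1} \mid \cF_t] \leq \Bigl(1 + \frac{\pi_t}{n_t - 1}\Bigr) Y_t,
\end{equation}
where \(\pi_t\) is the conditional probability that a Traitor scores a hit.

\begin{lemma}[Few Traitors]\label{lemma:few}
From a morning with \(m_t < J\) and \(n_t \geq R\), the Faithful win with high
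probability.
\end{lemma}

\begin{proof}
All later days are ordinary. Follow the game until the first morning with fewer
than \(R^{1-\delta/4}\) players; the Traitors are too few to reach parity by
then. By Lemma~\ref{lemma:vote}(c), with \(G\) the set of all Traitors, the
factors in~\eqref{eq:Ydrift} have product \(1 + o(1)\). The expected number of
Traitors left on that morning is therefore at most
\((1 + o(1)) L R^{-\delta/8} = o(1)\).
\end{proof}

\subsection{Purges}

A squad must outvote both the Traitors and the random voters, while losing up
to one member each night.

\begin{lemma}[Purges succeed]\label{lemma:purge}
Let \(R = 1/\alpha\). Suppose that a purge begins on day \(t\) with
\(N \geq LR\) players and \(M \leq (1 - \eps/3)s\) Traitors, where
\(s = y\sqrt N\). Suppose also that everyone on the list is a Traitor, and that
the new level is at most \(\alpha\). Then, given \(\cF_t\), every day of the
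purge banishes a Traitor with probability at least \(1 - C/s\).
\end{lemma}

\begin{proof}
We have \(L \leq s \leq \delta N\), and the level rises by \(s/N\). Each
surviving Faithful is either below the old level already, or falls below the
new one independently with probability at least \(s/N\). All these players are
adopters. The size of the squad therefore dominates a binomial variable with
mean \((N - M)s/N \geq (1-\delta)s\). By Chebyshev's inequality it is at least
\((1 - 2\delta)s\), except with probability \(C/s\).

Assume this, and suppose that the purge is still running after \(i\) days on
which its target was banished. There are then \(M - i \geq J\) Traitors, and
the next target receives at least
\[
(1 - 2\delta)s - i \geq M - i + \eps s/4
\]
votes. Put \(u = \lceil \eps s/4 \rceil\). To match the target, a player for
whom some Traitor votes needs at least \(u\) random votes, and any other player
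needs at least \(J + u\). By~\eqref{eq:tail}, this happens with probability at
most \(M/u! + N/(J!\,u!)\). Now \(M \leq s\) and \(N \leq s^2 R\). Since
\(s \geq L\), equation~\eqref{eq:stirling} gives
\[
J! \geq R^{1 - 2\delta}, \qquad
u! \geq \bigl(\lfloor \eps s/8 \rfloor!\bigr)^2 \geq R^{2\delta} s^4.
\]
The probability is thus at most \(2/s^2\), and the purge lasts at most
\(J \leq s\) days.
\end{proof}

Each purge exposes a squad, and the Traitors may provoke purges for that very
reason. The main point of the next proof is that the Traitors lost in a purge
pay for the adopters exposed in it.

\begin{theorem}[Guarantee of the Sleeper protocol]\label{thm:sleeper}
Fix \(\eps \in (0,1)\). Under Assumption~\ref{ass:partial}, if
\(m \leq (1-\eps)m^*\), then the Sleeper protocol wins with probability
\(1 - o(1)\) as \(R \to \infty\), uniformly over all Traitor strategies.
\end{theorem}

\begin{proof}
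If \(m < J\) this is Lemma~\ref{lemma:few}. Otherwise \(m > (1-\eps)L\), so
\(m^* = y\sqrt n > L\) and \(R = 1/\alpha\). Define
\[
Z_t = Y_t + (1-\delta) \sum_{\substack{t' < t \\ t' \text{ a purge day}}}
\frac{1}{\sqrt{n_{t'}}},
\]
so that \(Z_0 \leq (1-\eps)y\). Let \(\tau\) be the first morning on which one
of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item \(m_t < J\);
\item some purge day has failed to banish a Traitor;
\item some Faithful has joined the list;
\item \(Z_t > (1 - \eps/2)y\).
\end{enumerate}
For \(t < \tau\) we have \(J \leq m_t \leq (1 - \eps/2)y\sqrt{n_t+1}\). As
\(J \geq (1 - 2\delta)L\) and \(y^2 = L/R\), it follows that
\begin{equation}\label{eq:envelope}
m_t \leq (1 - \eps/3)\, y \sqrt{n_t} \qquad \text{and} \qquad n_t \geq LR.
\end{equation}
In particular the Traitors do not have parity before \(\tau\), and
\(n_\tau \geq R\). We show that with high probability none of (ii)--(iv) holds
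at \(\tau\). Lemma~\ref{lemma:few} then completes the proof.

\emph{Step 1 (the adopters do not run out).} Suppose that the \(r\)th purge
begins on a day \(t < \tau\), and let \(N_1, \dots, N_r\) be the numbers of
players at the starts of the purges so far. The \(i\)th purge, for \(i < r\),
lasted \(J\) days and contributes at least \((1-\delta)J/\sqrt{N_i}\) to
\(Z_t\). Since \(m_t \geq J\), we also have
\(Y_t \geq (1-\delta)J/\sqrt{N_r}\). Hence
\begin{equation}\label{eq:budget}
\sum_{i=1}^r \frac{1}{\sqrt{N_i}} \leq \frac{(1 - \eps/2)y}{(1-\delta)J}
\leq \frac{y}{L}.
\end{equation}
The new level is therefore at most \(y^2/L = \alpha\), and
Lemma~\ref{lemma:purge} applies. By~\eqref{eq:budget}, the conditional failure
probabilities \(C/(y\sqrt{N_i})\) sum to at most \(C/L\) along every history.
So (ii) has probability \(o(1)\).

\emph{Step 2 (no Faithful is listed).} Days before \(\tau\) lie in epochs
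\(j \geq \log_2 R\). Epoch \(j\) has at most \(2^j\) days and involves fewer
than \(2^{j+1}\) players. By Lemma~\ref{lemma:vote}(b), a given Faithful scores
a hit on each of its ordinary days with conditional probability at most
\(Cj2^{-j}\). So (iii) has probability at most
\[
\sum_{j \geq \log_2 R} 2^{j+1} \frac{(Cj)^{h_j}}{h_j!} = o(1).
\]

\emph{Step 3 (the drift is small).} On a purge day \(t < \tau\) that banishes a
Traitor,
\[
Y_t - Y_{t+1} \geq \frac{1}{\sqrt{n_t - 1}} - \frac{m_t}{(n_t-1)^{3/2}}
\geq \frac{1-\delta}{\sqrt{n_t}},
\]
so \(Z\) does not increase. On an ordinary day \(t < \tau\), the expected
increase of \(Z\) is at most \(y\pi_t/(n_t - 1)\) by~\eqref{eq:Ydrift}. The
list has fewer than \(J\) members on such a day, so Lemma~\ref{lemma:vote}(c)
gives \(\pi_t \leq n_t^{-\delta/5} + \pi_t'\), where \(\pi'_t\) is the
conditional probability that an unlisted Traitor scores a hit.
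By~\eqref{eq:envelope}, at most \(2^{(j+1)/2}\) Traitors take part in epoch
\(j\) before \(\tau\). Each scores at most \(h_j\) hits on its ordinary days
while unlisted. Thus
\[
\E \sum_{\substack{t < \tau \\ \text{ordinary}}} \frac{\pi_t}{n_t - 1}
\leq C \sum_{N \geq R} N^{-1-\delta/5}
+ C \sum_{j \geq \log_2 R} 2^{-j}\, 2^{j/2}\, 2^{j/4} = o(1).
\]
By Markov's inequality, the total upward drift is at most \(\eps y/4\) with
high probability.

\emph{Step 4 (the fluctuations are small).} The conditional variance of
\(Y_{t+1}\) is at most \(\E[m_t - m_{t+1} \mid \cF_t]/(n_t - 1)\). Summation by
parts and~\eqref{eq:envelope} give
\[
\sum_{t < \tau} \frac{m_t - m_{t+1}}{n_t - 1}
\leq \frac{m}{n-1} + \sum_{1 \leq t < \tau} \frac{2m_t}{n_t^2 - 1}
\leq \frac{Cy}{\sqrt{LR}} = \frac{Cy^2}{L}.
\]
The sum of the martingale differences \(Y_{t+1} - \E[Y_{t+1} \mid \cF_t]\) over
the ordinary days before \(\tau\) therefore has second moment \(o(y^2)\), and
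is at most \(\eps y/4\) with high probability. Together with Steps 1 and 3,
this gives \(Z_\tau \leq (1-\eps)y + \eps y/2\), which excludes (iv).
\end{proof}

\section{Traitor takeover timing}\label{sec:takeover}

We now fix an arbitrary protocol and construct a reply. The Traitors wait until
about \(LR\) players remain, and then collude openly. We analyse the second
phase first.

\subsection{Open collusion}

In the \emph{takeover}, the Traitors all vote for the same Faithful each day.
At night they murder a uniformly random surviving Faithful among those who
voted for a Traitor that day, or any Faithful if there is no such player.

\begin{lemma}[Takeover]\label{lemma:takeover}
Suppose that the takeover starts with \(N\) players, \(M\) Traitors and at most
\(a < M\) adopters. Under any protocol, the Faithful win with probability at
most
\begin{equation}\label{eq:takeover}
\frac{NM}{M!} + \frac{6M^3}{(M-a)!}.
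\end{equation}
This is \(o(1)\) if \(N \leq LR\), \(M \geq (1 + \eps/2)L\) and
\(a \leq (1 + \eps/4)L\).
\end{lemma}

\begin{proof}
Condition on the roles and the set of adopters, and follow the game until a
Traitor is banished. That Traitor must receive at least \(M\) votes. Call a day
\emph{contested} if some adopter votes for a Traitor. Given the adopters'
votes, \eqref{eq:tail} shows that a Traitor is banished with probability at
most \(M/M!\) on an uncontested day, and at most \(M/(M-a)!\) on a contested
one.

The non-adopters cast at most \(M\) votes for Traitors in expectation, and so
at most \(2M\) with probability at least \(1/2\). When this happens on a
contested day, either an adopter is banished, or the victim is drawn from at
most \(3M\) players who include an adopter. Each contested day thus removes an
adopter with probability at least \(1/(6M)\), and the expected number of
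contested days is at most \(6Ma \leq 6M^2\). This proves~\eqref{eq:takeover}.
Under the stated conditions, the first term is \(o(1)\)
by~\eqref{eq:stirling}, and the second is \(o(1)\) because
\(M - a \geq \eps M/6\).
\end{proof}

\subsection{Influence and exposure}

While they wait, the Traitors need the adopters to be eliminated at their
natural rate. Even a small fixed loss in this rate would matter, since it would
compound over the \(\log(n/LR)\) scales of the game, a number that is not
bounded in terms of \(R\). We therefore need a precise comparison between the
protection that the adopters can obtain and the information that they give
away.

Let \(\nu_i\) be the law of a random vote by player \(i\). If \(i\) is an
adopter with probability \(p_i\), then their vote \(v_i\) has law
\(\mu_i = p_i \sigma_i + (1 - p_i)\nu_i\), and Bayes' rule updates \(p_i\) to
\begin{equation}\label{eq:bayes}
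p_i' = \frac{p_i\, \sigma_i(v_i)}{\mu_i(v_i)}.
\end{equation}
Put
\[
g(p) = p + \delta p(1-p), \qquad \theta = \delta/80.
\]
On \([0,1]\) the function \(g\) is \(2\)-Lipschitz, and
\(p \leq g(p) \leq \min\{1, (1+\delta)p\}\). Since \(\E p_i' = p_i\),
\begin{equation}\label{eq:concave}
\E\, g(p_i') = g(p_i) - \delta \Var(p_i').
\end{equation}
So \(g\) counts adopters, up to a factor \(1 + \delta\), and it falls in
expectation whenever a vote is informative.

\begin{lemma}[Influence costs secrecy]\label{lemma:secrecy}
Suppose that \(N \geq 3\) players vote independently with laws \(\mu_i\), where
\(p_i \leq \theta\) for every \(i\) and the \(\sigma_i\) are arbitrary. Let
\(b\) be the banished player and \(\Phi = \sum_i g(p_i)\). Then
\[
\E \sum_{i \neq b} g(p_i') \leq \Bigl(1 - \frac1N\Bigr)\Phi
+ \frac{C}{N} + \frac{C\,\Phi \log^2 N}{N^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:secrecy}. A single vote rarely decides the
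banishment, so the first-order effect of the adopters' bias is negligible. The
second-order effect is paid for by~\eqref{eq:concave}.

\subsection{Waiting by imitation}

Lemma~\ref{lemma:secrecy} requires that nobody be too likely to be an adopter.
The Traitors could always murder the likeliest candidate, but a Traitor in that
position would then be revealed by surviving. They therefore depart from
uniform murders only rarely.

\begin{definition}[Imitation then takeover]\label{def:imitate}
Each Traitor privately labels themself an adopter with probability \(\alpha\),
and each Faithful is labelled by their true status. Every player starts
\emph{unmarked}, with score \(p_i = \alpha\). The \emph{pool} is the set of
unmarked survivors, and their scores are updated by~\eqref{eq:bayes} after each
vote.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item A Traitor who is in the pool and is labelled an adopter follows the
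  protocol. Every other Traitor votes at random.
\item The Traitors murder the first surviving marked Faithful in a fixed order
  or, if there is none, a uniformly random Faithful.
\item After the murder, every member of the pool with \(p_i > \theta\) is
  marked permanently.
\end{itemize}
A day is \emph{quiet} if no marked Faithful survives on its morning, and
\emph{busy} otherwise. The takeover starts on the first quiet day with
\(n_t \leq LR\).
\end{definition}

Scores and marks are functions of the public history. Let \(\cG_t\) record the
public history before day \(t\) together with the roles of all marked players.
It determines the number of Traitors in the pool.

\begin{lemma}[Beliefs about the pool]\label{lemma:beliefs}
Up to the start of the takeover, given \(\cG_t\), the Traitors in the pool form
a uniformly random subset of the known size. The labels in the pool are
independent of this subset and of one another, and \(i\) is labelled an adopter
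with probability \(p_i\). The same holds at each intermediate stage of a round.
\end{lemma}

\begin{proof}
Initially the labels are independent of one another and of the uniform set of
Traitors. Consider roles and labels consistent with what has been revealed. The
probability of the observed history is a product of factors for tie-breaks,
murders and votes. The first two kinds of factor are determined by the
observations. The factor for the votes of a member of the pool depends only on
that player's label. For any other player it depends only on their label and
their known role. The posterior therefore has the stated product form, with
marginals given by~\eqref{eq:bayes}.
\end{proof}

In particular, a banishment from the pool is a blind removal. So is each
marking, when the roles of newly marked players are revealed one at a time.
Moreover, after the banishment on a quiet day, the murder victim is
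conditionally uniform over the pool.

\begin{theorem}[No protocol does better]\label{thm:converse}
Fix \(\eps \in (0,1)\). Under Assumption~\ref{ass:partial}, if
\(m \geq (1+\eps)m^*\), then the strategy of Definition~\ref{def:imitate} wins
for the Traitors with probability \(1 - o(1)\) as \(R \to \infty\), uniformly
over all protocols.
\end{theorem}

\begin{proof}
If \(\alpha n \leq L\), then \(n \leq LR\) and the takeover starts at once. By
Chebyshev's inequality there are at most \((1 + \eps/4)L\) adopters with high
probability, and Lemma~\ref{lemma:takeover} applies. So assume that
\(\alpha n > L\). Then \(R = 1/\alpha\), and \(N^* = LR = L/\alpha\) is less
than \(n\).

Let \(K_t\) be the number of surviving marked Faithful, and define
\[
\Phi_t = \sum_{i \in \text{pool}} g(p_i) + \frac{\theta}{2} K_t,
\]
so that \(\Phi_0 \leq (1+\delta)\alpha n\). Let \(\tau\) be the first morning on
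which one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item the game is over, or the takeover starts;
\item \(n_t \leq (1-\delta)N^*\);
\item \(\Phi_t > 2\alpha n_t\).
\end{enumerate}

\emph{Step 1 (the share of adopters has almost no upward drift).} Let
\(t < \tau\). Write \(\Phi_t^\circ\) for the value of the potential after the
murder and before the marking, and \(z_t\) for the number of players then
marked. Each marking lowers the potential by at least \(\theta/2\), so
\(\Phi_{t+1} \leq \Phi_t^\circ - \theta z_t/2\).

On a quiet day, Lemma~\ref{lemma:beliefs} allows us to apply
Lemma~\ref{lemma:secrecy}, with \(p_i = 0\) for the marked Traitors. The murder
then removes a uniform member of a pool of at most \(n_t - 1\) players. Hence
\[
\E[\Phi_t^\circ \mid \cG_t] \leq \Bigl(1 - \frac{2}{n_t}\Bigr)\Phi_t + e_t,
\qquad e_t = \frac{C(1 + \alpha \log^2 n_t)}{n_t}.
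\]
On a busy day a marked Faithful is banished or murdered.
By~\eqref{eq:concave}, and since \(2\Phi_t/n_t \leq 4\alpha \leq \theta/4\),
\[
\E[\Phi_t^\circ \mid \cG_t] \leq \Phi_t - \frac{\theta}{2}
\leq \Bigl(1 - \frac{2}{n_t}\Bigr)\Phi_t - \frac{\theta}{4}.
\]
Put \(\Delta_t = (\Phi_t^\circ - \E[\Phi_t^\circ \mid \cG_t])/n_{t+1}\).
Dividing by \(n_{t+1} = n_t - 2\) and summing, we obtain
\begin{equation}\label{eq:sum}
\frac{\Phi_\tau}{n_\tau} + \frac{\theta}{4} S
\leq (1+\delta)\alpha + \sum_{t<\tau} \frac{e_t}{n_{t+1}}
+ \sum_{t<\tau} \Delta_t,
\qquad
S = \sum_{t<\tau} \frac{z_t + \mathbf{1}_{\{t \text{ busy}\}}}{n_{t+1}}.
\end{equation}
The first sum on the right is at most
\(C(1 + \alpha\log^2 N^*)/N^* \leq C\alpha/L = o(\alpha)\).

\emph{Step 2 (the fluctuations are small).} Write
\(\Phi_t^\circ = \sum_i g(p_i') + \theta K_t/2 - \Lambda\), where the sum is
over the morning's pool and \(\Lambda \in [0,2]\) is the amount lost through
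the banishment and the murder. Condition on \(\cG_t\), and let
\(q = \sum_i \Var(p_i')\). The \(p_i'\) are independent, so
by~\eqref{eq:concave}
\[
\Var(\Phi_t^\circ) \leq 8q + 4\,\E\Lambda
\leq \frac{8}{\delta}\,(\delta q + \E\Lambda)
= \frac{8}{\delta}\,(\Phi_t - \E\Phi_t^\circ)
\leq \frac{8}{\delta}\,(\Phi_t - \E\Phi_{t+1}).
\]
Since \(\Phi_t \leq 2\alpha n_t\) before \(\tau\), summation by parts gives
\[
\sum_{t<\tau} \frac{\Phi_t - \Phi_{t+1}}{n_{t+1}^2}
\leq \frac{\Phi_0}{n_1^2}
+ \sum_{1 \leq t < \tau} \Phi_t \Bigl(\frac{1}{n_{t+1}^2} - \frac{1}{n_t^2}\Bigr)
\leq \frac{C\alpha}{N^*} = \frac{C\alpha^2}{L}.
\]
The martingale sum in~\eqref{eq:sum} thus has second moment \(o(\alpha^2)\).
Hence, with high probability,
\begin{equation}\label{eq:good}
\Phi_\tau \leq (1 + 2\delta)\alpha n_\tau \qquad \text{and} \qquad
S \leq C\alpha = o(1).
\end{equation}
We work on this event, which excludes (iii) at \(\tau\). It also excludes (ii),
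for otherwise every day with \((1-\delta)N^* < n_t \leq N^*\) was busy, and
\(S \geq \delta/3\). So (i) holds, and \(n_\tau > (1-\delta)N^*\).

\emph{Step 3 (enough Traitors survive).} On a morning \(t < \tau\) there are
fewer than \(n_t/2\) Traitors, and \(K_t \leq 4\alpha n_t/\theta\). Also
\(z_t = o(n_t)\) by~\eqref{eq:good}. The size \(P\) of the pool therefore stays
above \(n_t/3\) throughout round \(t\).

Give each removal from the pool the weight \(1/P\). The total weight up to
\(\tau\) is at most \(\log(n/P_\tau)\). Markings, and banishments on busy days,
have total weight at most \(3S = o(1)\). Every other blind removal is a
banishment on a quiet day, and is followed by a murder from the pool of larger
weight. The blind removals thus carry at most half of the total weight, up to
\(o(1)\), and
\[
\Gamma \leq (1 + o(1)) \sqrt{n/P_\tau}.
\]
By Lemma~\ref{lemma:blind}, with \(x = 1-\delta\) and
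\(r = \lceil \sqrt L\, \rceil\), with high probability the pool contains at
least \((1 - 2\delta)\, m \sqrt{P_\tau/n} - r\) Traitors at time \(\tau\).

We claim that \(m_\tau \geq (1 + \eps/2)L\). This is clear if at least \(2L\)
marked Traitors survive. Otherwise
\(P_\tau \geq n_\tau - K_\tau - 2L \geq (1 - 2\delta)N^*\). As
\(m\sqrt{N^*/n} \geq (1+\eps)L\), we then have
\[
m_\tau \geq (1 - 2\delta)^{3/2}(1+\eps)L - r \geq (1 + \eps/2)L.
\]

\emph{Step 4 (the takeover succeeds).} By Step 3 the Faithful have not won at
\(\tau\). So either the Traitors have won, or the takeover starts with
\(n_\tau \leq N^*\) and every Faithful in the pool. In the latter case
\eqref{eq:good} gives \(\sum_i p_i \leq \Phi_\tau \leq (1 + 2\delta)L\). All
the events used so far are determined by \(\cG_\tau\). By
Lemma~\ref{lemma:beliefs} and Chebyshev's inequality, at most
\((1 + \eps/4)L\) members of the pool are labelled adopters with high
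probability. Lemma~\ref{lemma:takeover} completes the proof.
\end{proof}

In summary, under Assumptions~\ref{ass:partial} and~\ref{ass:team},
Theorems~\ref{thm:sleeper} and~\ref{thm:converse} show that as
\(n \to \infty\) and \(\alpha \to 0\),
\[
V(n, m, \alpha) \longrightarrow
\begin{cases}
1 & \text{if } m \leq (1-\eps)m^*, \\
0 & \text{if } m \geq (1+\eps)m^*.
\end{cases}
\]
When \(\alpha = 0\) the takeover is the collusion baseline of
\cite{knight2026}, whose threshold is therefore \(\log n/\log\log n\). At the
other end of the range we recover the square-root law.

\begin{corollary}[Any fixed fraction suffices]\label{cor:fixed}
Fix \(\alpha \in (0,1]\) and let \(n \to \infty\). Then
\(V(n, m, \alpha) \to 1\) if \(m/\sqrt n \to 0\), and
\(V(n, m, \alpha) \to 0\) if \(m/\sqrt n \to \infty\).
\end{corollary}

\begin{proof}
The second statement is Proposition~\ref{prop:baseline}. For the first, let
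\(\eta > 0\). Choose a fixed \(\alpha' \in (0, \alpha]\) so small that
Theorem~\ref{thm:sleeper}, with \(\eps = 1/2\) and compliance \(\alpha'\),
guarantees probability \(1 - \eta\) for all \(n \geq 1/\alpha'\). Let each
adopter privately decide to follow that protocol with probability
\(\alpha'/\alpha\), and otherwise vote at random. The threshold for \(\alpha'\)
is of order \(\sqrt n\), so \(m\) is eventually below half of it.
\end{proof}

\section{Vote-Left under partial compliance}\label{sec:voteleft}

We recall \emph{Vote-Left with Punishment} from \cite{knight2026}. Anyone whose
vote differs from the prescribed one joins a public queue, and stays in it
until they leave the game. When the queue is empty, each player is to vote for
the next survivor in a fixed cyclic order. Otherwise everyone is to vote for
the head of the queue, who in turn is to vote for the next survivor.

Under partial compliance the random voters fill the queue at once. The adopters
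then banish one of them each day, while the Traitors can murder one adopter
each night. The outcome depends on which group runs out first.

\begin{theorem}[Vote-Left needs a majority]\label{thm:voteleft}
Under Assumption~\ref{ass:partial}, fix \(\alpha\) and \(\eps \in (0,1)\), and
let \(n \to \infty\).
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item If \(\alpha > 1/2\) and \(m = o(\sqrt n)\), then Vote-Left with
  Punishment wins with probability tending to one, uniformly over all Traitor
  strategies.
\item If \(\alpha < 1/2\) and
  \[
  m \geq (1+\eps)\, \frac{1-\alpha}{1-2\alpha} \cdot \frac{\log n}{\log\log n},
  \]
  then the Traitors can win with probability tending to one against Vote-Left,
  and against any other protocol whose votes on the first day are
  deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A random voter casts the prescribed vote on both of the first two days with
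probability \(O(n^{-2})\). So with probability tending to one, on the morning
\(t = 2\) every surviving non-adopting Faithful is in the queue, and the
adopters outnumber all other players by at least \((\alpha - 1/2)n\). Adopters
never join the queue. While it is non-empty they banish its head, and lose at
most one of their number at night, so their lead does not shrink. Unless they
have already won, on the first morning \(t \geq 2\) with an empty queue all the
Faithful are adopters, \(n_t \geq (\alpha - 1/2)n\), and \(Y_t = o(1)\).

From then on, observe \(Y\) only on mornings with an empty queue. Consider such
a morning, with \(N\) players, \(M\) Traitors and \(0 < Y < 1/4\). Then
\(N \geq 16\) and \(4M < \sqrt{N+1}\), so \(N > 2M + 2\). If no Traitor
deviates, the banishment is uniform and the expectation of \(Y\) does not
increase. Otherwise the Faithful still have a majority after that round, and
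each of the \(d \geq 0\) further days needed to empty the queue banishes a
Traitor. If \(d = 0\), the deviator was banished at once. Thus at least
\(k = \max\{d, 1\}\) Traitors are banished in at most \(2k\) rounds. Since
\[
(1 - k/M)^2 \leq 1 - k/M \leq 1 - 4k/(N+1),
\]
the new value of \(Y\) is at most \((M-k)/\sqrt{N + 1 - 4k} \leq M/\sqrt{N+1}\).
So \(Y\) is a non-negative supermartingale until it reaches \(1/4\), which has
probability \(o(1)\). If it never does so, the Traitors never reach parity.

(b) Call a player \emph{exposed} if their first vote is the prescribed one. The
Traitors vote at random, and murder the first surviving exposed Faithful, or a
uniformly random Faithful if there is none. They start the takeover on the
first morning \(t \geq 1\) with no exposed Faithful.

Every adopter is exposed, and every other player is exposed with probability
\(1/(n-1)\). With probability tending to one, the number of exposed players is
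\(K \leq (\alpha + o(1))n\), and only \(o(m)\) of them are Traitors. Reveal
their roles, and take the other \(n - K\) players as the pool. All its members
vote at random, so the Traitors form a uniform subset of it, and banishments
from it are blind. The waiting lasts at most \(K + 1\) rounds, and nobody in
the pool is murdered before its last night. The product defining \(\Gamma\)
therefore telescopes, and
\[
\Gamma \leq \frac{n - K + 1}{n - 2K}
\leq (1 + o(1))\, \frac{1-\alpha}{1-2\alpha}.
\]
By Lemma~\ref{lemma:blind}, with \(x = 1-\delta\) and
\(r = \lceil \sqrt{\ell(n)}\, \rceil\), with probability tending to one at
least \((1 + \eps/2)\ell(n)\) Traitors remain when the waiting or the game
ends. No adopter survives to the takeover, and \eqref{eq:takeover} with
\(a = 0\) and \(N \leq n\) tends to zero by~\eqref{eq:stirling}.
\end{proof}

Part~(b) also covers the switching profile of \cite{knight2026} whenever the
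game starts with a Vote-Left day. For fixed \(0 < \alpha < 1/2\), comparison
with Corollary~\ref{cor:fixed} shows that a single deterministic vote on the
first day lowers the number of Traitors that can be withstood from order
\(\sqrt n\) to \(O(\log n/\log\log n)\).

\section{Discussion}\label{sec:discussion}

Our results are asymptotic. Since \(L\) grows very slowly, the proofs give no
useful numerical guarantee for a televised game of 20 to 25 players. For fixed
\(\alpha\) we have found the order of the critical number of Traitors, but not
the limiting winning probability when \(m\) is a constant multiple of
\(\sqrt n\). We have also not treated Vote-Left at \(\alpha = 1/2\).

The assumptions matter in three places. We do not claim that the Sleeper
protocol is an equilibrium under individual payoffs, since a player who joins a
squad invites their own murder. The non-adopters vote uniformly and
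independently, which provides both the adopters' cover and the benchmark for
detecting collusion; voters who follow a crowd would need a different test.
Finally, Theorem~\ref{thm:converse} uses the absence of private communication
among the adopters, through the independence in Lemma~\ref{lemma:beliefs}.
Whether private conversations, which the Traitors could join, would move the
threshold is an open question.

\section{Conclusion}

When the Faithful who ignore a protocol vote at random, the square-root law
does not require full compliance: any fixed positive fraction is enough. As
that fraction tends to zero and the game grows, the outcome changes sharply at
\(\max\{L, \sqrt{\alpha n L}\}\) Traitors, and the Sleeper protocol attains
this threshold.

Vote-Left makes every vote checkable, and so reveals who complies as surely as
who deviates. A compliant majority can afford this, but a compliant minority is
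murdered. Such a minority does better to detect collusion statistically, and to
reveal only as many of its members as the next purge requires.

\appendix

\section{Proof of Lemma~\ref{lemma:vote}}\label{app:vote}

We break ties by an independent, uniformly random priority order, and write
\(b\) for the banished player. Let \(D\) be the largest number of random votes
received by any player. By~\eqref{eq:tail}, \(\Pr(D \geq j) \leq N/j!\), so
\begin{equation}\label{eq:load}
\E D \leq C \log N.
\end{equation}

(a) Let \(x\) be a Traitor and \(z\) a Faithful for whom no Traitor votes.
Exchange \(x\) and \(z\) in the priority order, and in the votes of all the
Faithful other than \(z\). This preserves the probability measure. The new
total of \(x\) is at least the old total of \(z\), the new total of \(z\) is at
most the old total of \(x\), and all other totals are unchanged. If \(z\) was
banished before the exchange, then \(x\) is banished after it. Hence
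\(\Pr(b = z) \leq \Pr(b = x)\).

Let \(\rho\) be the probability that a Traitor is banished. Averaging over
\(x\) gives \(\Pr(b = z) \leq \rho/M\). If no Traitor scores a hit, then \(b\)
is either a Traitor or such a player \(z\). Therefore
\(1 - \pi \leq \rho + (N - M)\rho/M = \rho N/M\).

(b) Let \(i\) and \(i'\) be Faithful. On the event that neither votes for the
other, exchanging their votes preserves the measure and all the totals. Hence
\[
\Pr(v_i = b) \leq \Pr(v_{i'} = b) + \frac{2}{N-1}.
\]
At most \(D\) Faithful vote for \(b\). Averaging over the \(N - M > N/2\)
choices of \(i'\) and using~\eqref{eq:load} gives the claim.

(c) Let \(a = \lceil (1 - \delta/4)\ell(N) \rceil\). Since
\(\ell(N) \geq (1 - \delta/4)L\), we have \(a \geq (1 - \delta/2)L\), and so
\(J \leq (1 - \delta/2)a\). A given Faithful receives exactly \(a\) random
votes with probability at least
\[
\binom{N-M-1}{a} (N-1)^{-a} \Bigl(1 - \frac{1}{N-1}\Bigr)^{N-1}
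\geq \frac{3^{-a-1}}{a!} = N^{-1 + \delta/4 - o(1)}.
\]
The number \(X\) of Faithful with at least \(a\) random votes thus has mean at
least \(N^{\delta/4 - o(1)}\). When balls are thrown into bins independently,
with possibly different distributions, the loads are negatively associated
\cite{dubhashi1998}. In particular, the events that two given players receive
at least \(a\) random votes have non-positive covariance. Hence
\(\Var X \leq \E X\), and \(\Pr(D < a) \leq N^{-\delta/4 + o(1)}\).

Suppose that \(D \geq a\) and that the event in (c) occurs. Then \(b\) is one
of the fewer than \(J\) players for whom \(G\) votes, and \(b\) receives at
least \(a - J \geq \delta a/2\) random votes. By~\eqref{eq:tail}
and~\eqref{eq:stirling}, this has probability at most
\(a/\lceil \delta a/2 \rceil! \leq N^{-\delta/4}\). The two bounds sum to at
most \(N^{-\delta/5}\). \qed

\section{Proof of Lemma~\ref{lemma:secrecy}}\label{app:secrecy}

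Put \(q_i = \Var(p_i')\) and \(q = \sum_i q_i\). By~\eqref{eq:concave},
\(\E\sum_i g(p_i') = \Phi - \delta q\), so it suffices to prove that
\begin{equation}\label{eq:target}
\E\, g(p_b') \geq \frac{\Phi}{N} - \delta q - \frac{C}{N}
- \frac{C\,\Phi\log^2 N}{N^2}.
\end{equation}
We have \(g(p_b') \geq f - \psi\), where
\[
f = g(p_b), \qquad \psi = \max\{g(p_b) - g(p_b'),\, 0\}.
\]
Both are functions of the votes and the tie-break, with values in
\([0, 2\theta]\). Let \(\E_0\) denote expectation when everyone votes at
random, and \(\|\cdot\|\) the corresponding \(L^2\) norm. By symmetry, under
this law the event \(b = i\) has probability \(1/N\) and is independent of
\(v_i\).

\emph{Change of measure.} Let \(w_i = \sqrt{\mu_i(v_i)/\nu_i(v_i)}\) and
\(W = \prod_i w_i\), so that \(\E X = \E_0[XW^2]\) for every \(X\). Put
\(c_i = \E_0 w_i\) and \(\eta_i = \E_0 (w_i - 1)^2 = 2(1 - c_i)\).
By~\eqref{eq:bayes}, \(w_i^{-2} = (1 - p_i')/(1 - p_i)\). Hence
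\[
\eta_i = \E\,(1 - w_i^{-1})^2 \leq \E\,(1 - w_i^{-2})^2
= \frac{q_i}{(1 - p_i)^2} \leq 4 q_i,
\]
and \(\eta = \sum_i \eta_i \leq 4q\).

We use the orthogonal decomposition of a function of independent variables
\cite{efron1981}, which is explicit for a product. Expand
\(W = \prod_i (c_i + (w_i - c_i))\), and write \(W = W_0 + W_1 + W_2\)
according to whether a term contains none, one, or at least two of the factors
\(w_i - c_i\). The terms are orthogonal under \(\E_0\). The term indexed by a
set \(A\) has squared norm
\(\prod_{i \in A}(1 - c_i^2)\prod_{i \notin A} c_i^2\). This is the probability
of \(A\) when each \(i\) is included independently with probability
\(1 - c_i^2 \leq \eta_i\). Union bounds therefore give
\begin{equation}\label{eq:W}
1 - W_0 \leq \eta/2, \qquad \|W_1\|^2 \leq \eta, \qquad
\|W_2\|^2 \leq \eta^2/2, \qquad \|W - 1\|^2 = 2(1 - W_0) \leq \eta.
\end{equation}

\emph{The influence of single votes.} Let
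\(f_1 = \sum_i (\E_0[f \mid v_i] - \E_0 f)\). Under random voting, and given
\(v_i = x\), player \(x\) is banished with some probability \(\kappa\), and
each player other than \(i\) and \(x\) with some probability
\(\kappa' \leq 1/(N-2)\). By symmetry \(N\kappa\) is the expected number of
votes for \(b\), so \(\kappa \leq C(\log N)/N\) as in~\eqref{eq:load}. Now
\(\E_0[f \mid v_i = x]\) equals \((\kappa - \kappa')g(p_x)\) plus a term that
does not depend on \(x\). Hence
\begin{equation}\label{eq:f1}
\|f_1\|^2 \leq N(\kappa - \kappa')^2\, \frac{\sum_x g(p_x)^2}{N-1}
\leq \frac{C\,\Phi\log^2 N}{N^2}.
\end{equation}

\emph{The main term.} We have \(f \geq 0\), \(W^2 \geq 1 + 2(W-1)\),
\(\E_0 f = \Phi/N\) and \(\E_0[fW_1] = \E_0[f_1 W_1]\). By~\eqref{eq:W} and the
Cauchy--Schwarz inequality,
\begin{align*}
\E f &\geq \frac{\Phi}{N} - 2(1 - W_0)\,\E_0 f - 2\|f_1\|\,\|W_1\|
  - 2\|f\|\,\|W_2\| \\
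&\geq \frac{\Phi}{N} - 6\theta\eta - 2\|f_1\|\sqrt{\eta} \\
&\geq \frac{\Phi}{N} - 24\theta q - \frac{\delta q}{4}
  - \frac{16\|f_1\|^2}{\delta}.
\end{align*}

\emph{The banished player's own vote.} Since \(g\) is \(2\)-Lipschitz and
\(\nu_i \leq 2\mu_i\),
\[
\E_0 \psi \leq \frac{2}{N}\sum_i \E_0 |p_i' - p_i|
\leq \frac{4}{N}\sum_i \sqrt{q_i} \leq 4\sqrt{q/N}.
\]
Using \(W^2 \leq 2 + 2(W-1)^2\) and~\eqref{eq:W}, we obtain
\[
\E\psi \leq 8\sqrt{q/N} + 4\theta\eta
\leq \frac{\delta q}{4} + \frac{64}{\delta N} + 16\theta q.
\]
Subtract this from the bound on \(\E f\). The terms in \(q\) total
\((40\theta + \delta/2)q = \delta q\), and~\eqref{eq:f1}
gives~\eqref{eq:target}. \qed

\end{document}
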